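# PAIRED SAMPLING BEYOND SYMMETRY: PROBABILISTIC VALUES OF NEARLY PAIRWISE GAMES VIA PROGRESSION-FREE SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Paired sampling evaluates each coalition together with its complement, which cancels pairwise interactions among the $n$ players without learning them. It is tied to symmetric probabilistic values, and so excludes Beta(4,1) and every weighted Banzhaf value but one. In this work, we determine, up to subpolynomial factors, the cost of the same cancellation without symmetry. Starting from Behrend's progression-free sets, we construct a **G**eneric **E**stimator based on **A**ntithetic **B**locks (GEAB), which is unbiased for any given probabilistic value and exact on all pairwise games. Suppose the utility function is within uniform distance 1 of a pairwise game, however large the interactions of that game are. For fixed Beta Shapley values with $\alpha,\beta\ge1$ and fixed weighted Banzhaf values, GEAB then achieves an $(\epsilon,\delta)$-approximation with $\frac{n^{1+o(1)}}{\epsilon^2}\log\frac2\delta$ utility evaluations. We also show that no small substitute for a pair exists. For the asymmetric members of these families, averaging i.i.d. unbiased blocks that cancel as pairs do, each with at most $b$ coalitions ($8\le b\le n$), takes $n^2/(b\epsilon^2)$ evaluations to reach worst-case mean squared error $\epsilon^2$, up to constants and a factor $b^{o(1)}$. The obstruction is the mean coalition size: whenever it equals $(n-1)/2$, blocks of eight coalitions suffice, even without symmetry.

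## 1 INTRODUCTION

Probabilistic values (Weber 1988) are widely used in data valuation and feature attribution. Let $[n]$ be the set of players, with $n\ge3$, and let $U:2^{[n]}\to\mathbb R$ be a utility function. Write $\Delta_i(s;U)$ for the average of $U(S\cup i)-U(S)$ over all $S\subseteq[n]\backslash i$ of size $s$. Each vector $\boldsymbol\nu=(\nu_0,\dots,\nu_{n-1})$ defines

$$\phi^{\boldsymbol\nu}_i(U)=\sum_{s=0}^{n-1}\nu_s\,\Delta_i(s;U).$$

A probabilistic value is $\phi=\phi^{\mathbf w}$ for a probability vector $\mathbf w$. It is *symmetric* if $w_s=w_{n-1-s}$ for all $s$. An estimate is an $(\epsilon,\delta)$-approximation if $P(\|\hat\phi-\phi(U)\|_2\ge\epsilon)\le\delta$.

Li and Yu (2024a) showed that $O(\frac n{\epsilon^2}\log\frac n\delta)$ evaluations of a bounded $U$ suffice for many probabilistic values, symmetric or not. They traced this speed to the number of estimates that each evaluation updates. In their Appendix J, they also tried the paired sampling technique of Covert and Lee (2021) and found large gains for some estimators. There, however, symmetry is needed. The only exception they name is the weighted sampling lift, which updates one player at a time. This raises the question of whether an asymmetric value can enjoy sample reuse and the benefit of pairing together.

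The benefit in question concerns the space $\mathcal Q$ of *pairwise games*

$$V(S)=c+\sum_{i\in S}a_i+\sum_{\{i,j\}\subseteq S}a_{ij}. \tag{1}$$

Pairing recovers symmetric values of such games from $O(n)$ evaluations, although there are $\Theta(n^2)$ coefficients. We therefore ask for estimators whose error is controlled by $\operatorname{dist}(U,\mathcal Q)=\min_{V\in\mathcal Q}\|U-V\|_\infty$, which can be arbitrarily smaller than $\|U\|_\infty$.

By the *common values* we mean the Beta Shapley values with $\alpha,\beta\ge1$ (Kwon and Zou 2022) and the weighted Banzhaf values with $0<p<1$. Their parameters are fixed as $n$ grows. Our contributions are the following.

1. We propose GEAB, which is unbiased for any given probabilistic value and exact on $\mathcal Q$. For the common values and $\operatorname{dist}(U,\mathcal Q)\le1$, it needs $n\,e^{O(\sqrt{\log n})}\epsilon^{-2}\log\frac2\delta$ evaluations. To our knowledge, no subquadratic bound was known for the asymmetric ones. See Theorem 1.
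2. We prove that, for asymmetric common values, cancelling interactions inside blocks of at most $b\le n$ coalitions costs $\Omega(n^2/(b\epsilon^2))$ evaluations for mean squared error $\epsilon^2$. This covers averages of i.i.d. unbiased blocks. For $\epsilon\ge n^{-1/2}$, it also covers adaptive, nonlinear estimators with disjoint blocks. See Theorem 2.
3. For i.i.d. unbiased blocks and every $8\le b\le n$, we match this bound up to a factor $e^{O(\sqrt{\log b})}$. We also show that eight coalitions suffice whenever the mean of $\mathbf w$ is $(n-1)/2$. See Theorem 3 and Corollary 1.

## 2 BACKGROUND

Let $\rho_s=\min(s+1,n-s)$ and $\|\boldsymbol\nu\|_*=\sum_s|\nu_s|\sqrt{n/\rho_s}$. Our bounds depend on $\mathbf w$ through

$$\lambda=\sum_s\frac{s\,w_s}{n-1},\qquad \xi=1-2\lambda,\qquad D=\|\mathbf w\|_*^2,\qquad \sigma^2=2n\sum_s w_s^2\binom{n-1}{s}^{-1}.$$

We call $\xi$ the *tilt*. It is $0$ for symmetric values and $3/5$ for Beta(4,1). The common values have $D=O(1)$ and $\sigma^2=O(1/n)$; see Appendix D. For $V$ as in Eq. (1), put $d_i=\sum_{j\ne i}a_{ij}$. Then $\Delta_i(s;V)=a_i+\frac s{n-1}d_i$, and hence

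$$\phi(V)=\mathbf a+\lambda\mathbf d=2\lambda\left(\mathbf a+\tfrac12\mathbf d\right)+\xi\,\mathbf a. \tag{2}$$

For bounded $U$, the rate of Li and Yu (2024a) was improved by Li and Yu (2024b), and then by Li, Yu and Low (2026) to $O(\frac{Dn}{\epsilon^2}\log\frac2\delta)$. Their constant $D^*$ agrees with our $D$ up to a constant factor. The latter work also analyzes paired sampling, again for symmetric values only. These bounds scale with $\|U\|_\infty^2$.

For the Shapley value, Mayer and Wüthrich (2025) proved that paired kernelSHAP is exact on pairwise games, and Fumagalli et al. (2026) explained pairing as the extraction of the odd part of $U$. For general probabilistic values, Witter et al. (2025) subtract a fitted surrogate from $U$. Fitting an arbitrary pairwise surrogate requires $\Omega(n^2)$ evaluations.

Uribarri and Matakos (2026) study how many evaluations give exact Shapley values at a prescribed interaction order. On $\mathcal Q$, exactness alone is cheap for any value, since $\phi(V)=(1-\lambda)\Delta(0;V)+\lambda\Delta(n-1;V)$ uses $2n+2$ coalitions. However, this formula can be off by order $\sqrt n$ when $\operatorname{dist}(U,\mathcal Q)=1$. The difficulty is to be exact and stable at once.

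Several of our tools are classical. Proposition 2 is the fold-over design of Box and Wilson (1951) with random signs. Progression-free sets (Behrend 1946) were used to isolate diagonal terms of tensors by Coppersmith and Winograd (1990). The proof of Proposition 1 adapts the doubling argument of Hyers (1941), and Proposition 4 is a rank argument in the style of Fisher's inequality.

## 3 MAIN RESULTS

A *block estimator* $X$ draws distinct coalitions $S_1,\dots,S_B$ and a matrix $\mathbf C\in\mathbb R^{n\times B}$ without looking at $U$. It returns $X(U)=\mathbf C\,(U(S_1),\dots,U(S_B))^\top$, and its *size* is $B$.

We build three of them. Two recover the two terms on the right of Eq. (2), and the third removes their bias on general games. We then show that large blocks are unavoidable. All proofs are in the appendices.

### 3.1 WHEN THE TILT VANISHES

We begin with the bias correction. Algorithm 1 takes a third-order difference over groups of players, so it returns zero on every pairwise game.

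**Algorithm 1: Cube block**

> **Input:** Integers $s$ and $h\ge1$ with $0\le s-h$ and $s+h\le n-1$
>
> 1. $r\leftarrow\min(\rho_{s-h},\rho_{s+h})$
> 2. Uniformly sample disjoint sets $A,A',E_1,E_2,O\subseteq[n]$ of sizes $r,\ r-1,\ h,\ h,\ s-h-r+1$
> 3. Write $G(S)=U(S)-U(S\cup E_1)-U(S\cup E_2)+U(S\cup E_1\cup E_2)$
>
> **Output:** $\frac nr\,\big(G(O\cup A)-G(O\cup A')\big)\,\mathbf 1_A$

**Proposition 1.** *Suppose $\sum_s\nu_s=\sum_s s\,\nu_s=0$. There is a block estimator $Y^{\boldsymbol\nu}$ of size at most 8, a rescaled mixture of cube blocks, that vanishes on $\mathcal Q$ and satisfies, for every $U$,*

$$\mathbb E[Y^{\boldsymbol\nu}(U)]=\phi^{\boldsymbol\nu}(U),\qquad \|Y^{\boldsymbol\nu}(U)\|_2\le24\sqrt n\,\|\boldsymbol\nu\|_*\|U\|_\infty .$$

For $1\le\ell\le n$, let $\mathbf b^{\ell,p}$ be the $\mathrm{binomial}(\ell-1,p)$ distribution, viewed as a vector indexed by $0,\dots,n-1$. The weights of the Banzhaf value are $\mathbf b^{n,1/2}$.

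**Proposition 2.** *There is a block estimator $H$ of size less than $4n$ that is unbiased for the Banzhaf value, returns $\mathbf a+\frac12\mathbf d$ on every $V\in\mathcal Q$, and satisfies $\|H(U)\|_2\le2\|U\|_\infty$ for every $U$.*

If $\xi=0$, then $\boldsymbol\nu=\mathbf w-\mathbf b^{n,1/2}$ meets the hypothesis of Proposition 1. In that case $H+Y^{\boldsymbol\nu}$ is already unbiased for $\phi$ and exact on $\mathcal Q$.

### 3.2 WHEN THE TILT DOES NOT VANISH

It remains to recover $\mathbf a$ stably. Split the players into $q$ classes, and assign to each class its own $q$-th root of unity. Let $z_j$ be the root assigned to player $j$. On a pairwise game, the utilities of single classes and of unions of two classes determine

$$\sum_ja_jz_j^2+\sum_{\{j,k\}}a_{jk}z_jz_k.$$

If $z_j$ oscillates with frequency $\mathbf g_j$, then $a_i$ appears at frequency $2\mathbf g_i$ and $a_{jk}$ appears at $\mathbf g_j+\mathbf g_k$. These can be separated when the frequencies contain no three-term progression.

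**Lemma 1** (after Behrend 1946)**.** *There is an absolute constant $C_0$ such that the following holds with $\Lambda(x)=\exp(C_0\sqrt{\log 2x})$. For every $\ell\ge1$, there are an odd $q\ge3$, an integer $m$ with $q^{m+6}\le\ell\,\Lambda(\ell)$, and $\mathbf g_1,\dots,\mathbf g_\ell\in\mathbb Z_q^m$ such that $\mathbf g_j+\mathbf g_k=2\mathbf g_i$ only if $i=j=k$.*

**Algorithm 2: Progression-free block $Z^\ell$**

> **Input:** $\ell\in[n]$, the objects of Lemma 1, and $\omega=e^{2\pi\sqrt{-1}/q}$
>
> 1. Uniformly sample $J\subseteq[n]$ of size $\ell$, and index the vectors $\mathbf g_j$ by $J$
> 2. Sample independent uniform $u_j\in\mathbb Z_q$ for $j\in J$
> 3. For each $\mathbf t\in\mathbb Z_q^m$, set $z_j(\mathbf t)=\omega^{\langle\mathbf g_j,\mathbf t\rangle+u_j}$ and $P_r=\{j\in J\mid z_j(\mathbf t)=\omega^r\}$ for $0\le r<q$, and compute
> $$F(\mathbf t)=2\sum_r\omega^{2r}U(P_r)+\sum_{r<r'}\omega^{r+r'}U(P_r\cup P_{r'})$$
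>
> **Output:** $Z_i^\ell(U)=\frac n\ell\operatorname{Re}\big(q^{-m}\sum_{\mathbf t}z_i(\mathbf t)^{-2}F(\mathbf t)\big)$ for $i\in J$, and $0$ for $i\notin J$

**Proposition 3.** *The block $Z^\ell$ has size at most $q^{m+2}$, and $Z^\ell_i(V)=\frac n\ell a_i\mathbb 1_{i\in J}$ for every $V\in\mathcal Q$. With $\boldsymbol\zeta^\ell=2\mathbf b^{\ell,1/q}-\mathbf b^{\ell,2/q}$, every $U$ satisfies*

$$\mathbb E[Z^\ell(U)]=\phi^{\boldsymbol\zeta^\ell}(U),\qquad\|Z^\ell(U)\|_2\le\frac n\ell\,q^2\|U\|_\infty.$$

The vector $\boldsymbol\zeta^\ell$ has total mass 1 and first moment 0. Therefore

$$\boldsymbol\nu^\ell=\mathbf w-2\lambda\,\mathbf b^{n,1/2}-\xi\,\boldsymbol\zeta^\ell \tag{3}$$

has total mass 0 and first moment 0, so Proposition 1 applies to it.

**Algorithm 3: GEAB**

> Average independent copies of each of $2\lambda H$, $\xi Z^n$ and $Y^{\boldsymbol\nu^n}$, and output the sum of the three averages. The numbers of copies are given in Appendix B. Omit $Z^n$ if $\xi=0$.

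**Theorem 1.** *Let $\phi$ be any probabilistic value, and let $\epsilon,\delta\in(0,1]$. GEAB is unbiased for every $U$ and exact on $\mathcal Q$. If $\operatorname{dist}(U,\mathcal Q)\le1$, it achieves an $(\epsilon,\delta)$-approximation, and mean squared error at most $\epsilon^2$, with*

$$O\!\left(\frac{(D+\Lambda(n))\,n}{\epsilon^2}\log\frac2\delta\right)$$

*utility evaluations. If $\xi=0$, the term $\Lambda(n)$ can be dropped.*

### 3.3 HOW LARGE A BLOCK MUST BE

GEAB replaces a pair by a block of $n^{1+o(1)}$ coalitions. One might hope that a triple, or some other small tuple, would do. To address this, let $\mathcal N=\{V\in\mathcal Q\mid\mathbf a=\mathbf d=\mathbf 0\}$. By Eq. (2), these are the pairwise games on which every probabilistic value vanishes.

**Definition 1.** *A linear combination $\sum_kc_kU(S_k)$ is* antithetic *if it vanishes for all $U\in\mathcal N$. A block estimator is antithetic if, almost surely, each of its coordinates is.*

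The paired difference is antithetic, because

$$V(S)-V([n]\backslash S)=\langle\mathbf a+\tfrac12\mathbf d,\ 2\mathbf 1_S-\mathbf 1\rangle\quad\text{for } V\in\mathcal Q.$$

So is any block that is exact on $\mathcal Q$, and any block that cancels the pairwise games with $\phi(V)=\mathbf 0$.

Our lower bounds use the following games. With $x_j=\mathbb 1_{j\in S}$ and indices modulo $n$, define

$$W_i(S)=(x_i-x_{i+1})(x_i-x_{i+2})\in\{0,1\}.$$

This pairwise game has $\mathbf a=\mathbf e_i$ and $\mathbf d=-2\mathbf e_i$, so $\phi(W_i)=\xi\mathbf e_i$. A family of coalitions *detects* $i$ if some antithetic combination supported on it is nonzero on $W_i$.

**Proposition 4.** *A family of $B$ coalitions detects at most $2B$ players.*

In other words, for the tilted part of a value, the block size caps the sample reuse studied by Li and Yu (2024a).

**Theorem 2.** *Let $\phi$ be a probabilistic value with $\xi\ne0$.*

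*i) Let $X$ be an antithetic block estimator that is unbiased for $\phi$ on every game. Suppose its size is at most $b$, where $2\sigma b\le|\xi|n$, and let $\bar b$ be its expected size. Then some $U$ with $\|U\|_\infty\le1$ satisfies*

$$\bar b\cdot\mathbb E\|X(U)-\phi(U)\|_2^2\ge\frac{\xi^2n^2}{4b}.$$

*ii) Consider an estimator that adaptively chooses blocks of at most $b$ coalitions, with no coalition in two blocks and at most $T$ coalitions in total. It observes only the antithetic combinations within each block, and may process them arbitrarily. Then some $U$ with $\operatorname{dist}(U,\mathcal Q)\le1$ satisfies*

$$\big(\mathbb E\|\hat\phi-\phi(U)\|_2^2\big)^{1/2}\ge\frac{|\xi|\,n}{72\sqrt{bT}}-\sigma.$$

When i.i.d. copies of $X$ are averaged, the left side in i) is the expected number of evaluations multiplied by the mean squared error.

**Theorem 3.** *For every probabilistic value and every $8\le b\le n$, there is an unbiased antithetic block estimator $X$ of size at most $b$ such that*

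$$\bar b\cdot\mathbb E\|X(U)-\phi(U)\|_2^2=O\!\left(Dn+\frac{\xi^2n^2\Lambda(b)^2}{b}\right)\quad\text{whenever }\operatorname{dist}(U,\mathcal N)\le1.$$

**Corollary 1.** *Fix an asymmetric common value, let $n$ be large, and let $8\le b\le n$. Over unbiased antithetic block estimators of size at most $b$, the infimum of*

$$\sup_{\|U\|_\infty\le1}\bar b\cdot\mathbb E\|X(U)-\phi(U)\|_2^2$$

*lies between $\Omega(n^2/b)$ and $n^2e^{O(\sqrt{\log b})}/b$. In particular, blocks of bounded size cost $\Theta(n^2)$, and a cost of $O(n)$ requires $b=\Omega(n)$.*

**Remark 1.** If $\xi=0$, Theorem 3 with $b=8$ gives the cost $O(Dn)$. An asymmetric example is the mixture of the weighted Banzhaf values at $p=1/3$ and $p=5/6$ with weights $2/3$ and $1/3$.

**Remark 2.** A standard simplification of the proof of Theorem 2 ii), given in Appendix C, shows that *every* estimator with $T$ evaluations has root mean squared error at least $\sqrt{n/(160T)}-\sigma$ on some $U$ with $\operatorname{dist}(U,\mathcal Q)\le1$. For the common values, $\epsilon\ge n^{-1/2}$ and constant $\delta$, the mean squared error guarantee of Theorem 1 is thus optimal up to a factor $O(\Lambda(n))$ in the number of evaluations.

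## 4 CONCLUSION

For the common values, the cancellation provided by paired sampling is available without symmetry at a cost of $n^{1+o(1)}$ evaluations. Among i.i.d. unbiased antithetic blocks, a nonzero tilt makes blocks of nearly linear size necessary for such a cost.

These results are asymptotic. We did not optimize $C_0$, and we make no claim that Algorithm 2 is competitive for small $n$. We also do not know whether $\Lambda(n)$ can be removed from Theorem 1. A better choice of frequencies cannot remove it, since progression-free subsets of abelian groups of odd order have vanishing density (Frankl et al. 1987).

## A PROOFS FOR THE PROPOSED BLOCKS

*Proof of Proposition 1.* We first analyze one cube block, denoted by $Y_{s,h}$. Since $r\le s-h+1$ and $r\le n-s-h$, the five sizes are non-negative and sum to $r+s+h\le n$.

On a pairwise game, $G(S)=\sum_{j\in E_1,k\in E_2}a_{jk}$ for every $S$ disjoint from $E_1\cup E_2$. Hence $Y_{s,h}$ vanishes on $\mathcal Q$. It uses eight coalitions, and $\|Y_{s,h}(U)\|_2\le8nr^{-1/2}\|U\|_\infty$.

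Condition on $i\in A$, which has probability $r/n$, and let $E\in\{\emptyset,E_1,E_2,E_1\cup E_2\}$. Each of $(O\cup E\cup A)\backslash i$ and $O\cup E\cup A'$ is then a uniform subset of $[n]\backslash i$ of size $s-h+|E|$. Thus

$$\mathbb E[Y_{s,h}(U)]=\phi^{\boldsymbol\eta_{s,h}}(U),\qquad\text{where }\boldsymbol\eta_{s,h}=\mathbf e_{s-h}-2\mathbf e_s+\mathbf e_{s+h}.$$

Next, let $L=\lfloor(n-1)/3\rfloor$ and $L'=n-1-L$. Then $L<L'$ and $2L\le L'$, and $\rho_s\ge n/3$ on $[L,L']$. We claim that each $\mathbf e_s$ is the sum of a vector supported on $\{L,L'\}$ and a combination $\sum_jc_j\boldsymbol\eta_{s_j,h_j}$ with

$$\sum_j|c_j|\,r_j^{-1/2}\le3\rho_s^{-1/2}, \tag{4}$$

where $r_j$ is the value of $r$ for $(s_j,h_j)$. This is trivial for $s\in\{L,L'\}$.

If $L<s<L'$, take $h=\min(s-L,L'-s)$ and write

$$\mathbf e_s=-\tfrac12\boldsymbol\eta_{s,h}+\tfrac12\mathbf e_{s-h}+\tfrac12\mathbf e_{s+h}.$$

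One of $s\pm h$ is an endpoint of $[L,L']$. Repeat the step on the other, unless it is an endpoint too. The coefficients are bounded by $\frac12,\frac14,\dots$, so the expansion converges, and the left side of Eq. (4) is at most $\sqrt{3/n}$. This suffices because $\rho_s\le n$.

If $s<L$, write $\mathbf e_s=\boldsymbol\eta_{L,L-s}+2\mathbf e_L-\mathbf e_{2L-s}$. The first term has $r=\rho_s$, and $2L-s\in[L,L']$. The total is at most $\rho_s^{-1/2}+\sqrt{3/n}\le3\rho_s^{-1/2}$. The case $s>L'$ is symmetric, which proves the claim.

Summing with weights $\nu_s$ gives

$$\boldsymbol\nu=\boldsymbol\nu'+\sum_jc_j\boldsymbol\eta_{s_j,h_j},\qquad\Gamma:=\sum_j|c_j|r_j^{-1/2}\le\frac{3\|\boldsymbol\nu\|_*}{\sqrt n},$$

where $\boldsymbol\nu'$ is supported on $\{L,L'\}$. Both $\boldsymbol\nu$ and every $\boldsymbol\eta_{s,h}$ have zero mass and zero first moment, so $\boldsymbol\nu'=\mathbf 0$.

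If $\Gamma=0$, return zero. Otherwise, sample $j$ with probability $\pi_j=|c_j|r_j^{-1/2}/\Gamma$ and return $(c_j/\pi_j)Y_{s_j,h_j}(U)$. This has mean $\phi^{\boldsymbol\nu}(U)$ and norm at most $8n\Gamma\|U\|_\infty$. □

*Proof of Proposition 2.* Choose $k$ with $2n\le2^k<4n$, and distinct $\mathbf h_1,\dots,\mathbf h_n\in\mathbb Z_2^k$ whose first coordinate is 1. With independent uniform signs $\varsigma_i$, define

$$\chi_i(\mathbf t)=\varsigma_i(-1)^{\langle\mathbf h_i,\mathbf t\rangle},\qquad S_{\mathbf t}=\{i\mid\chi_i(\mathbf t)=1\},\qquad H_i(U)=2^{1-k}\sum_{\mathbf t\in\mathbb Z_2^k}\chi_i(\mathbf t)U(S_{\mathbf t}).$$

Each $S_{\mathbf t}$ is uniform on $2^{[n]}$, which gives unbiasedness. The $\chi_i$ are orthonormal under uniform $\mathbf t$, so Bessel's inequality gives the norm bound.

Substituting $\mathbb 1_{j\in S}=(1+\chi_j)/2$ in Eq. (1) yields a quadratic polynomial in which $\chi_i$ has coefficient $(a_i+d_i/2)/2$. Any product of one or three of the $\chi_j$ averages to zero, because it changes sign with $t_1$. Hence $H_i(V)=a_i+d_i/2$. □

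*Proof of Lemma 1.* Let $m=3+\lfloor\sqrt{\log_2\ell}\rfloor$, $K=\lceil(m\ell)^{1/(m-2)}\rceil\ge2$ and $q=2K-1$. The squared norms of the $K^m$ points of $\{0,\dots,K-1\}^m$ take at most $mK^2$ values. So at least $K^{m-2}/m\ge\ell$ of these points lie on one sphere, and we choose the $\mathbf g_j$ among them.

A congruence $\mathbf g_j+\mathbf g_k\equiv2\mathbf g_i$ modulo $q$ is an equality over the integers, as both sides have coordinates in $[0,q-1]$. Strict convexity of the ball then forces $i=j=k$.

Finally, $q\le4(m\ell)^{1/(m-2)}$. This gives $q^{m-2}\le4^{m-2}m\ell$ and $q\le12\cdot2^{\sqrt{\log_2\ell}}$, and therefore $q^{m+6}\le\ell\Lambda(\ell)$ for a large enough $C_0$. □

*Proof of Proposition 3.* Each $\mathbf t$ uses at most $q(q+1)/2\le q^2$ coalitions, which bounds the size. As $q\ge3$, we have $\sum_r\omega^r=\sum_r\omega^{2r}=0$, and so also $\sum_{r<r'}\omega^{r+r'}=0$.

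We evaluate $F(\mathbf t)$ on the terms of Eq. (1).

- A constant game gives 0, and so does any term involving a player outside $J$.
- The game $x_j$ with $j\in P_r$ gives $2\omega^{2r}+\omega^r\sum_{r'\ne r}\omega^{r'}=\omega^{2r}=z_j^2$.
- The game $x_jx_k$ with $j,k\in P_r$ gives the same number, which equals $z_jz_k$.
- The game $x_jx_k$ with $j\in P_r$, $k\in P_{r'}$ and $r\ne r'$ gives $\omega^{r+r'}=z_jz_k$.

Thus, on $\mathcal Q$,

$$F(\mathbf t)=\sum_{j\in J}a_jz_j(\mathbf t)^2+\sum_{\{j,k\}\subseteq J}a_{jk}z_j(\mathbf t)z_k(\mathbf t).$$

The average of $z_i^{-2}z_jz_k$ over $\mathbf t$ vanishes unless $\mathbf g_j+\mathbf g_k=2\mathbf g_i$. By Lemma 1, only $a_i$ survives.

For general $U$, we have $|F(\mathbf t)|\le\big(2q+\binom q2\big)\|U\|_\infty\le q^2\|U\|_\infty$. The functions $z_i^2$ are orthonormal, so Bessel's inequality gives the norm bound.

For the expectation, fix $\mathbf t$ and condition on $i\in J$, which has probability $\ell/n$. The class labels of the players in $J$ are independent and uniform. For $I\subseteq\mathbb Z_q$, put $P_I=\bigcup_{r\in I}P_r$. The set $P_I\backslash i$ is independent of $z_i$, its size has law $\mathbf b^{\ell,|I|/q}$, and it is uniform given its size. Since $\mathbb E[z_i^{-2}]=0$,

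$$\mathbb E[z_i^{-2}U(P_I)\mid i\in J]=\Big(\frac1q\sum_{r\in I}\omega^{-2r}\Big)\,\phi_i^{\mathbf b^{\ell,|I|/q}}(U).$$

In $\mathbb E[z_i^{-2}F(\mathbf t)\mid i\in J]$, the single classes therefore contribute the coefficient $2$. The unions of two classes contribute $\frac1q\sum_{r\ne r'}\omega^{r-r'}=-1$. □

## B PROOFS FOR CONVERGENCES

If $s$ has law $\mathbf b^{\ell,p}$, then $\mathbb E\frac1{s+1}\le\frac1{\ell p}$ and $\mathbb E\frac1{n-s}\le\mathbb E\frac1{\ell-s}\le\frac1{\ell(1-p)}$. By Jensen's inequality,

$$\|\mathbf b^{\ell,p}\|_*^2\le\frac n{\ell\,p(1-p)}. \tag{5}$$

For $p\in\{1/q,2/q\}$, we have $p(1-p)\ge2/(3q)$. Hence $\|\boldsymbol\nu^\ell\|_*\le\sqrt D+4+4|\xi|\sqrt{qn/\ell}$. Moreover $D\ge1$, and $\ell\le q^m$ implies $q\le\Lambda(\ell)$. Consequently,

$$\|\boldsymbol\nu^\ell\|_*^2=O\big(D+\xi^2n\Lambda(\ell)/\ell\big). \tag{6}$$

*Proof of Theorem 1.* Unbiasedness follows from Propositions 1–3 and Eq. (3). On $V\in\mathcal Q$, the three blocks always return $2\lambda(\mathbf a+\frac12\mathbf d)$, $\xi\mathbf a$ and $\mathbf 0$. By Eq. (2), these sum to $\phi(V)$.

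Write $U=V+R$ with $V\in\mathcal Q$ and $\|R\|_\infty\le1$. By linearity and exactness, the error on $U$ equals the error on $R$. The blocks satisfy the following bounds.

| Block | Size at most | Bound $\gamma$ on its norm at $R$ |
|---|---|---|
| $2\lambda H$ | $4n$ | $4$ |
| $\xi Z^n$ | $q^{m+2}$ | $q^2$ |
| $Y^{\boldsymbol\nu^n}$ | $8$ | $O\big(\sqrt{n(D+\xi^2\Lambda(n))}\big)$, by Eq. (6) |

The average of $M$ independent copies of a vector of norm at most $\gamma$ has mean squared deviation at most $\gamma^2/M$. Changing one copy moves the average by at most $2\gamma/M$. By McDiarmid's inequality, the deviation reaches $\frac\gamma{\sqrt M}\big(1+\sqrt{2\log(3/\delta)}\big)$ with probability at most $\delta/3$.

For each block, take

$$M=\Big\lceil\frac{9\gamma^2}{\epsilon^2}\big(1+\sqrt{2\log(3/\delta)}\big)^2\Big\rceil.$$

Both error guarantees follow. Multiplying by the sizes and using $q^{m+6}\le n\Lambda(n)$ gives the number of evaluations. If $\xi=0$, the second row is absent and $\Lambda(n)$ disappears from the third. □

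*Proof of Theorem 3.* Let $\ell=\max(1,\lfloor b/\Lambda(b)\rfloor)$, so that $\ell\ge b/(2\Lambda(b))$. The block $Z^\ell$ has size at most $b$. Indeed, it involves at most two distinct coalitions if $\ell=1$, and otherwise $q^{m+2}\le\ell\Lambda(\ell)\le b$.

For a uniform $S\subseteq[n]$, define the ordinary pair

$$H^\circ(U)=\big(U(S)-U([n]\backslash S)\big)(2\mathbf 1_S-\mathbf 1).$$

It is antithetic and unbiased for the Banzhaf value, and its norm is at most $2\sqrt n\|U\|_\infty$.

Let $\pi_0=q^{-(m+2)}$ and $\pi_1=(1-\pi_0)/2\ge1/4$. Let $X$ equal $\xi Z^\ell/\pi_0$, $2\lambda H^\circ/\pi_1$ or $Y^{\boldsymbol\nu^\ell}/\pi_1$, with probabilities $\pi_0$, $\pi_1$ and $\pi_1$. Then $X$ is antithetic, it is unbiased by Eq. (3), and $\bar b\le9$.

If $U=V+R$ with $V\in\mathcal N$ and $\|R\|_\infty\le1$, then $X(U)=X(R)$, and

$$\mathbb E\|X(R)\|_2^2\le\frac{\xi^2n^2q^{m+6}}{\ell^2}+64n+4\cdot24^2\,n\|\boldsymbol\nu^\ell\|_*^2=O\!\left(Dn+\frac{\xi^2n^2\Lambda(\ell)}\ell\right).$$

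The claim follows from $\Lambda(\ell)/\ell\le2\Lambda(b)^2/b$. □

## C PROOFS FOR LOWER BOUNDS

*Proof of Proposition 4.* Since $\mathcal N$ contains the constants, a single coalition supports no nonzero antithetic combination. So assume $B\ge2$, and let $c(U)=\sum_{k\le B}c_kU(S_k)$ be antithetic.

The space $\mathcal N$ is the kernel of $V\mapsto(\mathbf a,\mathbf a+\frac12\mathbf d)$. Hence there are $\mathbf v,\mathbf y\in\mathbb R^n$ with

$$c(V)=\langle\mathbf v,\mathbf a\rangle+\langle\mathbf y,\mathbf a+\tfrac12\mathbf d\rangle\quad\text{for all }V\in\mathcal Q.$$

In particular, $c(W_i)=v_i$. Applying $c$ to the games $x_i$ and $x_ix_j$ gives

$$\sum_{k\le B}c_k\mathbf 1_{S_k}\mathbf 1_{S_k}^\top=\operatorname{diag}(\mathbf v)+\tfrac12(\mathbf y\mathbf 1^\top+\mathbf 1\mathbf y^\top).$$

Thus $\operatorname{diag}(\mathbf v)$ has rank at most $B+2\le2B$, so $c$ is nonzero on at most $2B$ of the $W_i$.

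The antithetic combinations on the family form a real vector space, which is not a finite union of proper subspaces. One combination is therefore nonzero on $W_i$ for all detected $i$ at once. □

Below, we use the following consequence of the definition of $\sigma$. If the $R(S)$ are independent and centered with common variance $v$, then

$$\mathbb E\|\phi(R)\|_2^2=v\sigma^2. \tag{7}$$

*Proof of Theorem 2 i).* Unbiasedness gives $\mathbb E[X_i(W_i)]=\xi$. The number $X_i(W_i)$ is zero unless the sampled family detects $i$. Since $|W_i|\le1$, its absolute value is always at most $\sqrt B$ times the norm of row $i$ of $\mathbf C$. By Proposition 4 and the Cauchy–Schwarz inequality,

$$n|\xi|\le\mathbb E\big[\sqrt{2B}\,\sqrt B\,\|\mathbf C\|_F\big]\le\sqrt{2b\bar b\;\mathbb E\|\mathbf C\|_F^2}.$$

Let the $R(S)$ be independent uniform signs. The sampled coalitions are distinct, so unbiasedness and Eq. (7) give

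$$\mathbb E\|X(R)-\phi(R)\|_2^2=\mathbb E\|\mathbf C\|_F^2-\sigma^2\ge\frac{\xi^2n^2}{2b\bar b}-\frac{\xi^2n^2}{4b^2}\ge\frac{\xi^2n^2}{4b\bar b}.$$

Some realization of $R$ attains this bound. □

*Proof of Theorem 2 ii).* We follow Assouad's method. Let $\tau^2=n/(640\,bT)$, and let $\boldsymbol\theta$ be uniform on $\{\pm\tau\}^n$. Draw the $R(S)$ independently with density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$, and set

$$U=\sum_i\theta_iW_i+R.$$

Then $\operatorname{dist}(U,\mathcal Q)\le1$ and $\phi(U)=\xi\boldsymbol\theta+\phi(R)$.

Let $N_i$ be the total size of the chosen blocks that detect $i$. Proposition 4 gives $\sum_iN_i\le2bT$. With $K=\lfloor16bT/n\rfloor$, Markov's inequality yields

$$\sum_iP(N_i>K)\le n/8. \tag{8}$$

First, consider guessing the sign of $\theta_i$ from $K$ independent samples with density $f(\cdot-\theta_i)$. The function $\sqrt f$ is absolutely continuous on $\mathbb R$, and $\int((\sqrt f)')^2=\pi^2/4$. The Hellinger affinity $\mathcal A$ of the two shifted densities therefore satisfies

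$$1-\mathcal A\le\tfrac12(2\tau)^2\tfrac{\pi^2}4\le5\tau^2.$$

For $K$ samples, the squared total variation distance is at most $1-\mathcal A^{2K}\le10K\tau^2\le1/4$. So every guess is wrong with probability at least $1/4$.

Next, we turn the estimator into such a guess. Draw $\theta_j$ for $j\ne i$, and simulate the run as follows.

- If $S$ lies in a block that detects $i$ and $W_i(S)=1$, use the next sample as $\theta_i+R(S)$.
- For every other $S$, draw $R(S)$ afresh and omit the term $\theta_iW_i(S)$. The omission changes no antithetic combination within the block.

No coalition occurs twice, so the simulation has the correct law until the samples run out. This happens only if $N_i>K$, and in that case we guess arbitrarily. Otherwise, we guess the sign of $\hat\phi_i/\xi$.

It follows that $\hat\phi_i/\xi$ fails to have the sign of $\theta_i$ with probability at least $1/4-P(N_i>K)$. Each such failure contributes at least $\xi^2\tau^2$ to the squared error. By Eq. (8),

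$$\mathbb E\|\hat\phi-\xi\boldsymbol\theta\|_2^2\ge\frac{n\,\xi^2\tau^2}8=\frac{\xi^2n^2}{5120\,bT}.$$

Minkowski's inequality and Eq. (7) give the stated bound on average over $U$, and hence for some $U$. □

*Proof for Remark 2.* Repeat the last proof with $x_i$ in place of $W_i$, noting that $\phi(x_i)=\mathbf e_i$. Take $K=T$ and $\tau^2=1/(40T)$, and spend one sample on each new coalition that contains $i$. The samples never run out, so each sign is wrong with probability at least $1/4$. This gives $\mathbb E\|\hat\phi-\boldsymbol\theta\|_2^2\ge n/(160T)$, and we conclude as before. □

## D THE COMMON VALUES

Each common value has $\mathbf w=\int\mathbf b^{n,t}\,\mathrm d\mu(t)$ for a probability measure $\mu$ on $[0,1]$, so $\lambda=\int t\,\mathrm d\mu(t)$.

For Beta$(\alpha,\beta)$, the density of $\mu$ is proportional to $t^{\beta-1}(1-t)^{\alpha-1}$, which gives $\xi=\frac{\alpha-\beta}{\alpha+\beta}$. This density is bounded when $\alpha,\beta\ge1$, so $w_s=O(1/n)$. As $\sum_s\rho_s^{-1/2}=O(\sqrt n)$ and $\sum_s\binom{n-1}s^{-1}\le3$, we obtain $D=O(1)$ and $\sigma^2=O(1/n)$.

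For the weighted Banzhaf value, $\mu$ is the point mass at $p$ and $\xi=1-2p$. Eq. (5) gives $D\le\frac1{p(1-p)}$, and $\sigma^2=2n\,(p^2+(1-p)^2)^{n-1}$.

*Proof of Corollary 1.* For an asymmetric common value, $\xi$ is a nonzero constant and $\sigma\to0$. Hence $2\sigma b\le|\xi|n$ for all $b\le n$ once $n$ is large, and Theorem 2 i) gives the lower bound. Theorem 3 gives the upper bound, since $D=O(1)$ and $n\le n^2/b$. □
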